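# Iterated pairing for exact inference on item parameters in the Rasch model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random pairing removes a user from the Rasch model: two of the user's responses, if they disagree, become one Bradley–Terry–Luce (BTL) comparison between two items. We ask whether pairing can be applied to its own output until all users and all but two items are gone. Under very sparse observations, pairings fixed in advance leave nothing. We show that adaptively chosen pairings lose only a constant factor, however far apart the two items are. With $n$ users and sampling rate $p$, a near-linear-time procedure returns order $np$ independent comparisons between the two items, and their law is exactly BTL. This yields confidence intervals for the difference of two item parameters with three properties. First, coverage is at least nominal for every sample size, design and parameter value. Second, the length has the optimal order $1/\sqrt{np}$ once users give two responses on average and items receive a large constant number. Lastly, a refined interval attains the optimal leading constant whenever $p\to0$ and $np\to\infty$, however slowly.

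## 1 Introduction

The Rasch model (Rasch, 1960) describes the binary responses of $n$ users to $m$ items. User $t$ has an ability $\zeta_t^\star$, item $i$ has a difficulty $\theta_i^\star$, and the responses are independent with

$$
\mathbb P[X_{ti}=1]=\sigma(\theta_i^\star-\zeta_t^\star),\qquad \sigma(x)=\frac{e^x}{1+e^x}. \tag{1}
$$

Here $X_{ti}=1$ means that the item beats the user. In large item banks only a small fraction $p$ of the responses is observed.

Yang and Ma (2024) handle such data by random pairing. They split each user's responses into disjoint pairs and keep the pairs that disagree. These are independent BTL comparisons between items, so the $n$ user parameters vanish with no approximation.

We study inference on one difference, $\delta^\star=\theta_1^\star-\theta_2^\star$. After random pairing, the other $m-2$ items are still nuisance parameters, and they have to be estimated. This leaves three gaps.

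- **Finite-sample coverage.** Likelihood-based intervals rest on a normal approximation, whose accuracy depends on the design and on the unknown parameters.
- **Very sparse observations.** Guarantees for the global estimators require $np\gtrsim\log n$ or more. Yet one difference could be estimable long before all parameters are.
- **Tractable exact inference.** Conditioning on all nuisance totals gives exact tests, but leads to a hard counting problem. We know of no length guarantee for the resulting intervals in the sparse Rasch model.

The output of pairing has the same form as its input, since both are independent comparisons. This suggests a question:

*Can pairing be iterated to remove the nuisance items as well as the users, exactly, and how much information survives?*

### 1.1 Main contributions

Pairing can be iterated, and the exact inference it provides asymptotically costs nothing. The obstacle is that each pairing fails with constant probability, while the two items may be at distance of order $\log m$. We overcome it by choosing each pairing after seeing which earlier pairings succeeded, without looking at who won them.

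- We give a procedure, the *relay*, that produces BTL comparisons between requested pairs of items. Its success probability does not decay with their distance (Theorem 1).
- The relay gives the iterated pairing interval, IP-CI. It is valid on every design, and under random sampling its length is $O(1/\sqrt{np})$ as soon as $mp\ge2$ and $np$ exceeds a constant (Theorem 2).
- An efficient variant, EIP-CI, is also valid on every design. When $p\to0$ and $np\to\infty$, it is as short as the conditional likelihood interval of an oracle who knows all other item parameters (Theorem 3). No exact interval has a smaller leading constant (Theorem 4).

Both intervals are computed in near-linear time.

### 1.2 Prior art

**Inference in sparse Rasch and BTL models.** Yang and Ma (2024) expand the random pairing MLE when $np\gtrsim\log^3n$, and prove normality of its averaged version for fixed $m$ and $p$. Yang and Ma (2026) obtain entrywise estimation bounds after pairing when $np\gtrsim\log n$. Normality of the joint MLE is studied by Chen et al. (2023), and by Peng et al. (2025) for $m\asymp n$ and $np\gtrsim\log n$. For the BTL model, see Gao, Shen and Zhang (2023) and Han, Luo and Xu (2026). The intervals in this literature have approximate coverage.

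**Exact methods.** Klauer (1991) gives exact intervals for an ability when the items are known. With unknown items, one conditions on the margins of the response matrix and uses Monte Carlo or dynamic programming (Besag and Clifford, 1989; Ponocny, 2001; Harrison, 2012; Miller and Harrison, 2013). On incomplete designs the counting problem contains the permanent, although it can be approximated in polynomial time (Jerrum, Sinclair and Vigoda, 2004). Our reductions end in classical tractable problems: a binomial proportion (Clopper and Pearson, 1934) and a common odds ratio across strata (Mehta, Patel and Gray, 1985).

**Pairing and conditioning.** Keeping discordant pairs goes back to von Neumann (1951), and underlies pairwise Rasch estimation (Choppin, 1982; Zwinderman, 1995). Our elementary step is the disjoint pairing of Yang and Ma (2024), applied at items as well as users. Peres (1992) iterates von Neumann's step for a different purpose, recycling discarded randomness. The perturbation in our lower bound follows the efficiency theory for conditional scores in mixtures (Lindsay, 1983). We also use a variance inequality of He and Yan (2027).

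**Notation.** We write $|\mathcal C|$ for the length of an interval, $\Phi$ for the standard normal distribution function, and $z=\Phi^{-1}(1-\alpha/2)$. The coefficient of $y^k$ in a polynomial $P$ is $[y^k]P$. "First" refers to the order of the indices.

## 2 Problem setup and new intervals

We state the setup, then describe the relay and the two intervals built on it.

### 2.1 Problem setup

The design is a matrix $A\in\{0,1\}^{n\times m}$, independent of $X$, and $X_{ti}$ is observed when $A_{ti}=1$. We view $A$ as a bipartite graph. A possibly randomized interval $\mathcal C$ is *exact* at level $1-\alpha$ if

$$
\mathbb P[\delta^\star\in\mathcal C\mid A]\ge1-\alpha\qquad\text{for every }A,\ \theta^\star,\ \zeta^\star. \tag{2}
$$

A sampling model is needed only to bound lengths. For some $\gamma\ge1$, it assumes that

$$
\text{the }A_{ti}\text{ are independent},\qquad p\le\mathbb P[A_{ti}=1]\le\gamma p,\qquad mp\ge2. \tag{3}
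$$

The case $\gamma=1$ is the model of Yang and Ma (2024). For $\gamma>1$ the probabilities are unknown and may depend on abilities and difficulties. The algorithms take $p$ as an input, and a wrong value affects only the length. Define $\kappa$ by $\log\kappa=\max_{t,i}|\zeta_t^\star-\theta_i^\star|$. Any two item parameters then differ by at most $2\log\kappa$.

### 2.2 Iterated pairing

Call users and items *players*, and write $\beta_x$ for the parameter of player $x$. A BTL comparison $[x,y]$ is won by $x$ with probability $\sigma(\beta_x-\beta_y)$. Every response is such a comparison.

To *pair* $[x,v]$ with $[v,y]$, use up both comparisons. The pairing *succeeds* if $v$ won exactly one of them. It then creates a comparison $[x,y]$, won by the player who beat $v$. The *transcript* records the pairings attempted and whether each succeeded. It records no winners.

**Fact 1.** *Suppose each pairing, and the decision to stop, is determined by the design, external randomness and the current transcript. Conditional on these, the comparisons not yet used up are independent BTL comparisons. A pairing that involves an original response succeeds with conditional probability at least $1/(1+\kappa)$.*

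The proof is in Section A.1. Algorithm 1 exploits the freedom to adapt to the transcript.

> **Algorithm 1 (Relay).** The input is a batch of users, a set of items, an integer $g\ge2$, and a list of *requests*, which are disjoint pairs of these items. Let $h$ be the least positive integer with $g^{3h}p\ge1$. Mark as *fresh* all users in the batch and all items in the set that belong to no request. For each request $(i,j)$ in turn:
>
> 1. Grow two trees. A selected player immediately stops being fresh.
>    - (a) Put $V_0=\{i\}$. For $r=1,\dots,h$, let $U_r$ be the first $g^{2r+1}$ fresh users with a neighbor in $V_{r-1}$, and $V_r$ the first $g^{2r}$ fresh items with a neighbor in $U_r$.
>    - (b) Build $U_r',V_r'$ from $V_0'=\{j\}$ in the same way.
>    - (c) Let $B$ be the first $g^{h+1}$ fresh users with neighbors in both $V_h$ and $V_h'$.
>
>    The *parent* of a player is its first neighbor in the set from which it was reached. A user in $B$ has one parent in each tree.
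> 2. Run stages $r=h+1,h,\dots,1$. Stage $r$ makes comparisons between $V_{r-1}$ and $V_{r-1}'$, called *links*, and stops once it has $g^{r-1}$ of them. An item is *occupied* if it is an endpoint of a link made in the current stage.
>    - (a) In stage $h+1$, go through $u\in B$, with parents $y,y'$. If neither is occupied, pair $[y,u]$ with $[u,y']$.
>    - (b) In stage $r\le h$, go through the links $[x,x']$ of stage $r+1$. Visit the parents $u,u'$ of $x,x'$, and skip the link if either was visited before. Otherwise find the parents $y,y'$ of $u,u'$, and skip the link if either is occupied. Otherwise extend $[x,x']$ to $[y,y']$ by four pairings, with the responses $[u,x]$, $[y,u]$, $[x',u']$ and $[u',y']$. Abandon the link if one fails.
> 3. Return the link $[i,j]$ of stage 1. The request is not served if a set cannot be filled or a stage misses its quota.

**Why the losses do not accumulate.** Each stage receives $g$ times as many candidates as it must pass on, so it can absorb a constant failure rate. The links also occupy few of the available players, so collisions are rare.

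Throughout, a batch has $\lceil2g^4/p\rceil$ users, and its *capacity* is $q=\lfloor g^{-3}p^{-1/3}\rfloor$ requests.

> **Algorithm 2 (IP-CI).**
>
> 1. If $p\le g^{-9}$, cut the users into as many batches as possible, and run the relay on each with the single request $(1,2)$. Otherwise, pair $[1,t]$ with $[t,2]$ for each user $t$ who answered both items.
> 2. From the $N$ resulting comparisons $[1,2]$, form the Clopper–Pearson interval for the probability that item 1 wins. Return its image under $\sigma^{-1}$, or $\mathbb R$ if $N=0$.

### 2.3 An efficient variant

IP-CI discards a constant fraction of the responses to items 1 and 2. These responses are scarce, while the others are plentiful. Algorithm 3 therefore spends only the plentiful ones on pairing. It ties the items near 1 and 2 to local reference items, which makes exact conditioning tractable.

> **Algorithm 3 (EIP-CI).** Put $g=L=\max\{2,\lceil\log\min(np,1/p)\rceil\}$.
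>
> 1. Let $F_1$ be the users who answered item 1 but not item 2, let $F_2$ be the reverse, and put $F=F_1\cup F_2$. For $t\in F_a$, write $Z_t=X_{ta}$. Let $J_t$ be the first $L$ other items answered by $t$, or all of them if there are fewer.
> 2. Deal each of $F_1,F_2$ evenly and uniformly at random into the same $G=\lceil np/L\rceil$ *blocks*. The *hub* $o(t)$ is the first item in the union of the sets $J_s$ over the block of $t$.
> 3. Cut the users who answered neither item into batches. For each $t\in F$ and $j\in J_t$, issue $L^3$ requests $(j,o(t))$. If $j=o(t)$, serve them with fair coins. Otherwise send each to a uniformly random batch, and drop it if that batch is full or already holds a request sharing an item with it. Run the relay on every batch, with items $\{3,\dots,m\}$.
> 4. Let $K_{tj}$ be the number of requests served for $(t,j)$, and $Y_{tj}$ the number won by $j$. Put $T_{tj}=X_{tj}+Y_{tj}$, $S_t=Z_t+\sum_{j\in J_t}X_{tj}$, and
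> $$c_t(x)=[y^{S_t-x}]\prod_{j\in J_t}\big(K_{tj}+1-T_{tj}+T_{tj}\,y\big),\qquad x\in\{0,1\}.$$
> 5. Consider the vectors $x\in\{0,1\}^F$ with the same sum as $(Z_t)$ in every block. Give $x$ probability proportional to $\exp(\delta\sum_{F_1}x_t)\prod_tc_t(x_t)$, and let $Q_\delta$ be the law of $\sum_{F_1}x_t$. With $W=\sum_{F_1}Z_t$, return
> $$\mathcal C=\big\{\delta:\ Q_\delta([W,\infty))>\alpha/2,\ \ Q_\delta((-\infty,W])>\alpha/2\big\}.$$

**An exact plug-in rule.** Step 4 replaces $e^{\theta_j^\star-\theta_{o(t)}^\star}$ in the conditional likelihood of user $t$ by the estimate $T_{tj}/(K_{tj}+1-T_{tj})$. The estimate counts the user's own response as one more comparison. With this choice the plug-in likelihood is a true conditional law (Lemma 1).

**Computation.** The relay reads each response of its batch a bounded number of times. The law $Q_\delta$ is an exponential tilt of a convolution over blocks, and is found by fast polynomial multiplication. Up to logarithmic factors, both algorithms use a number of arithmetic operations linear in the size of the data. The endpoints are located by bisection.

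## 3 Main results

Section 3.1 treats the relay, Section 3.2 the finite-sample guarantee, and Section 3.3 the leading constant.

### 3.1 Comparisons on request

**Theorem 1.** *Suppose that (3) holds, $g\ge64\gamma(1+\kappa)^4$ and $p\le g^{-9}$. Run the relay on a fixed batch, a fixed set of at least $m-2$ items, and a fixed list of at most $q$ requests. Each request is served with probability at least $3/4$, conditional on which earlier requests were served.*

The proof is in Section A.2. A batch holds only $O(\gamma g^4)$ responses per item on average. Thus constantly many responses per item yield an exact comparison between two items that typically share no user.

**Adaptivity is necessary.** Suppose the pairings are fixed from the design alone. Each potential output $[1,2]$ then corresponds to a fixed trail from item 1 to item 2, and these trails share no edges. A trail $x_0,\dots,x_\ell$ yields an output only if all its comparisons point the same way. This has probability

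$$
\frac{2\cosh(\delta^\star/2)}{\prod_{k=1}^{\ell}2\cosh\big((\beta_{x_k}-\beta_{x_{k-1}})/2\big)}\le2\kappa\,2^{-\ell}.
$$

The expected number of paths of length $2r$ between the items is at most $(\gamma^2np\cdot mp)^r/m$. Let $m\to\infty$, with $\kappa,\gamma$ bounded and $np,mp$ at most polylogarithmic in $m$. With high probability, every trail then has length at least $c\log m/\log\log m$, and item 1 has polylogarithmic degree. So with probability tending to one there is no output at all.

### 3.2 Exact coverage and finite-sample length

**Theorem 2.** *IP-CI is exact for every choice of $g$ and $p$. Suppose in addition that (3) holds and $g\ge64\gamma(1+\kappa)^4$. There are $c,C>0$, depending only on $g$, such that if $np\ge C\log(2/\alpha)$, then with probability at least $1-3e^{-cnp}$,*

$$
N\ge c\,np\qquad\text{and}\qquad|\mathcal C|\le C\sqrt{\frac{\log(2/\alpha)}{np}}.
$$

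The proof is in Section A.3.

**Sample size requirement.** No logarithm of $m$ or $n$ appears. Both $mp$ and $np$ may stay constant while $m\to\infty$. In that regime a constant fraction of the items have no response, so a global MLE is not even defined. The order of the length cannot be improved, since item 1 has only $O(np)$ responses.

**Simultaneous intervals.** Apply the theorem to each $\theta_i^\star-\theta_1^\star$ with $\alpha/m$ in place of $\alpha$. When $np\gtrsim\log(m/\alpha)$, this gives an exact confidence box for the centered vector $\theta^\star$, with radius $O(\sqrt{\log(m/\alpha)/(np)})$ with high probability. The entrywise rate of Yang and Ma (2024) can therefore be certified from the data.

**The BTL model.** Given BTL data on an Erdős–Rényi graph, declare half of the players, excluding 1 and 2, to be users. The comparisons between the halves follow (1). Theorem 2 thus gives exact intervals of optimal order for BTL differences once the average degree exceeds a constant.

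### 3.3 The optimal leading constant

Let $\bar S_t=\sum_iA_{ti}X_{ti}$ be the total of user $t$. For the given design and $a\in\{1,2\}$, define

$$
I_a=\sum_{t:A_{ta}=1}\mathbb E\operatorname{Var}(X_{ta}\mid\bar S_t),\qquad \mathrm{se}=\sqrt{\frac1{I_1}+\frac1{I_2}}.
$$

The quantity $I_a$ is the information about $\theta_a^\star$ in the conditional likelihood (Andersen, 1970). When $p\to0$, few users answer both items. So $\mathrm{se}$ is, to first order, the standard error of an oracle conditional MLE that knows $\theta_3^\star,\dots,\theta_m^\star$.

**Theorem 3.** *EIP-CI is exact. Suppose in addition that (3) holds, $\alpha$ is fixed, $\kappa$ and $\gamma$ are bounded, $p\to0$ and $np\to\infty$. Then the endpoints of EIP-CI are*

$$
\delta^\star+\mathrm{se}\cdot\big(\xi\pm z+o_{\mathbb P}(1)\big),\qquad\text{where }\xi\overset{\mathrm d}{\to}\mathcal N(0,1).
$$

*In particular, $|\mathcal C|/(2z\,\mathrm{se})\to1$ in probability.*

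**Theorem 4.** *In the asymptotic setting of Theorem 3, let the item parameters lie in a fixed bounded interval. Let the abilities be drawn independently of each other and of the design from a fixed density $\pi$ with bounded support. Then every sequence of exact intervals satisfies, for every $\varepsilon\in(0,1)$,*

$$
\limsup\ \mathbb P\big[\,|\mathcal C|\le(1-\varepsilon)\,2z\,\mathrm{se}\,\big]<1.
$$

The proofs are in Section B. The lower bound places no limit on computation, so it also covers intervals that condition on all margins.

**Comparison with random pairing.** The midpoint of EIP-CI is asymptotically normal with no rate imposed on $np\to\infty$, whereas the expansion of Yang and Ma (2024) needs $np\gtrsim\log^3n$. The constant also improves on a single random pairing. If all items have difficulty zero, a user with $k$ responses contributes $(1-1/k)\sigma'(\zeta_t^\star)$ to $I_a$, while one random pair contributes $\sigma'(\zeta_t^\star)/2$.

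## 4 Discussion

Iterated pairing removes every nuisance parameter from a sparse Rasch model. It gives exact intervals that are fast to compute and asymptotically shortest. Several questions remain.

- **Practical constants.** Our results are theoretical, and we report no experiments. The constant in Theorem 1 is very large, and our bounds give only slow convergence in Theorem 3. By Fact 1, any heuristic that chooses pairings from the transcript keeps exact coverage, so better schedules can be sought freely.
- **Other designs.** Exactness holds on every design, but the length bounds use (3), and Theorem 3 needs $p\to0$. Does every sufficiently good expander support a relay with constant loss?
- **The critical sampling rate.** For constant $mp$ and $np$, pairing can connect two items only if a chain of wins joins them. Does the percolation threshold for such chains also mark where a relay becomes possible?

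## References

Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. *J. R. Stat. Soc. B* 32.

Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. *Biometrika* 76.

Chen, Y., Li, C., Ouyang, J. and Xu, G. (2023). Statistical inference for noisy incomplete binary matrix. *J. Mach. Learn. Res.* 24.

Choppin, B. (1982). A fully conditional estimation procedure for Rasch model parameters. Technical report, UCLA.

Clopper, C. J. and Pearson, E. S. (1934). The use of confidence or fiducial limits illustrated in the case of the binomial. *Biometrika* 26.

Gao, C., Shen, Y. and Zhang, A. Y. (2023). Uncertainty quantification in the Bradley–Terry–Luce model. *Inf. Inference* 12.

Han, R., Luo, Y. and Xu, Y. (2026). Bradley–Terry model under general comparison graphs. arXiv:2610.06237.

Harrison, M. T. (2012). Conservative hypothesis tests and confidence intervals using importance sampling. *Biometrika* 99.

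He, E. and Yan, Z. (2027). How much is lost by conditioning on the number of events? arXiv:2612.40759.

Jerrum, M., Sinclair, A. and Vigoda, E. (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM* 51.

Klauer, K. C. (1991). Exact and best confidence intervals for the ability parameter of the Rasch model. *Psychometrika* 56.

Lindsay, B. G. (1983). Efficiency of the conditional score in a mixture setting. *Ann. Statist.* 11.

Mehta, C. R., Patel, N. R. and Gray, R. (1985). Computing an exact confidence interval for the common odds ratio in several 2×2 contingency tables. *J. Amer. Statist. Assoc.* 80.

Miller, J. W. and Harrison, M. T. (2013). Exact sampling and counting for fixed-margin matrices. *Ann. Statist.* 41.

Peng, P., Qu, L., Wang, Q., Wang, S. and Yan, T. (2025). Maximum likelihood estimation in the sparse Rasch model. arXiv:2501.07770.

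Peres, Y. (1992). Iterating von Neumann's procedure for extracting random bits. *Ann. Statist.* 20.

Ponocny, I. (2001). Nonparametric goodness-of-fit tests for the Rasch model. *Psychometrika* 66.

Rasch, G. (1960). *Probabilistic Models for Some Intelligence and Attainment Tests.* Danish Institute for Educational Research.

von Neumann, J. (1951). Various techniques used in connection with random digits. *NBS Appl. Math. Ser.* 12.

Yang, Y. and Ma, C. (2024). Random pairing MLE for estimation of item parameters in Rasch model. arXiv:2406.13989.

Yang, Y. and Ma, C. (2026). Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.

Zwinderman, A. H. (1995). Pairwise parameter estimation in Rasch models. *Appl. Psychol. Meas.* 19.

## A Analysis of iterated pairing

We use two Chernoff bounds for a sum $S$ of independent indicators with mean $\mu$. They are $\mathbb P[S\le\mu/2]\le e^{-\mu/8}$, and $\mathbb P[S\ge x]\le2^{-x}$ for $x\ge6\mu$.

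### A.1 Proof of Fact 1

We induct on the number of pairings. Before the first one, the claim is (1). Suppose it holds now, and let the next pairing use $[x,v]$ and $[v,y]$. This choice is fixed by the conditioning variables.

Success depends on these two comparisons alone. After conditioning on success or failure, the other comparisons therefore keep their joint law and are independent of the new one. The two ways to succeed have probability ratio

$$
\frac{\sigma(\beta_x-\beta_v)\,\sigma(\beta_v-\beta_y)}{\sigma(\beta_v-\beta_x)\,\sigma(\beta_y-\beta_v)}=e^{\beta_x-\beta_y}.
$$

So the new comparison has the BTL law.

The success probability is a convex combination of $\sigma(\beta_x-\beta_v)$ and $\sigma(\beta_v-\beta_x)$. Both are at least $1/(1+\kappa)$ when $[x,v]$ is a response. ∎

### A.2 Proof of Theorem 1

Minimality of $h$ gives $g^h\le gp^{-1/3}$. Hence every set $P$ built in Step 1 has $|P|p\le g^{2h+1}p\le g^3p^{1/3}\le1$, and so

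$$
1-(1-p)^{|P|}\ge|P|p/2. \tag{4}
$$

**Step 1: fresh players do not run out.** One request takes at most $4g^{2h}\le4g^2p^{-2/3}$ items, counting its endpoints. It takes at most $5g^{2h+1}\le5g^3p^{-2/3}$ users. So $q$ requests take at most $4/(gp)\le1/(2p)$ items and $5/p$ users. Since $m-2\ge3/(2p)$, there are always at least $1/p$ fresh items and $g^4/p$ fresh users.

**Step 2: revealing the design.** To *scan* a set $P$ is to reveal, for each fresh player of the opposite type, whether it has a neighbor in $P$. Step 1 of the relay needs only such scans. We reveal a parent only when Step 2 asks for it.

An entry of $A$ enters a scan only when one endpoint is being scanned and the other is fresh. Each player is scanned at most once, and is not fresh from then on. So no entry enters two scans.

It follows that each scan has independent outcomes with their original probabilities. Moreover, suppose $v$ was reached from $P$ and its parent is still unrevealed. All that is known about the entries between $v$ and $P$ is that they are not all zero. This remains true given the full matrix $X$, and hence given the transcript. By (4), for each $x\in P$,

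$$
\mathbb P[\text{the parent of }v\text{ is }x\mid\text{history}]\le\frac{\gamma p}{1-(1-p)^{|P|}}\le\frac{2\gamma}{|P|}. \tag{5}
$$

Here the history consists of the scans, the revealed parents and the transcript, including those of earlier requests.

**Step 3: the trees are filled.** By (4), the expected numbers of eligible players for $U_r$, $V_r$ and $B$ are at least

$$
\frac{g^4}{p}\cdot\frac{g^{2r-2}p}{2},\qquad\frac1p\cdot\frac{g^{2r+1}p}{2},\qquad\frac{g^4}{p}\Big(\frac{g^{2h}p}{2}\Big)^2\ge\frac{g^{h+4}}4 .
$$

The same bounds hold in the second tree. In each case, a set of required size $k$ has at least $gk/2$ eligible players in expectation. It stays unfilled with probability at most $e^{-gk/16}\le e^{-k}$. Each size occurs at most three times and is at least $g^2$. The total failure probability is at most $3\sum_{k\ge g^2}e^{-k}<0.01$.

**Step 4: the stages meet their quotas.** Consider a candidate $[x,x']$ in stage $r\le h$. The links of stage $r+1$ have distinct endpoints, so the parents $u,u'$ are unrevealed. Fewer than $g^r$ of the $g^{2r+1}$ users in $U_r$ have been visited. By (5), $u$ was visited before with probability at most $2\gamma/g$, and likewise for $u'$.

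If both are new, their parents $y,y'$ are unrevealed. At most $g^{r-1}-1$ items in $V_{r-1}$ are occupied. So $y$ is occupied with probability at most

$$
2\gamma\,\frac{g^{r-1}-1}{g^{2r-2}}\le\frac{2\gamma}{g},
$$

and likewise for $y'$. In total, the candidate is skipped with probability at most $8\gamma/g\le1/2$.

Otherwise each of its four pairings involves an unused response. By Fact 1, all four succeed with probability at least $(1+\kappa)^{-4}$, given the whole design and the transcript. Thus, given the history, the candidate yields a link with probability at least

$$
\tfrac12(1+\kappa)^{-4}\ge32/g .
$$

The same bound holds in stage $h+1$. There each of the two parents is occupied with probability at most $2\gamma g^h/g^{2h}\le2\gamma/g$, and only one pairing is needed.

Stage $r$ has $g^r$ candidates. By stochastic domination, it misses its quota with probability at most

$$
\mathbb P\big[\mathrm{Bin}(g^r,32/g)<g^{r-1}\big]\le e^{-4g^{r-1}}.
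$$

These bounds sum to less than $0.02$, whatever $h$ is. Together with Step 3, this proves the theorem. ∎

### A.3 Proof of Theorem 2

By Fact 1, given the design and the transcript, item 1 wins $\mathrm{Bin}(N,\sigma(\delta^\star))$ of the outputs. Exactness follows from that of the Clopper–Pearson interval.

If $p\le g^{-9}$ and $np\ge3g^4$, there are $D\ge np/(6g^4)$ batches. They use disjoint rows of $(A,X)$ and so are independent. Theorem 1 and Hoeffding's inequality give $N\ge D/2$ with probability at least $1-e^{-D/8}$. If $p>g^{-9}$, then $N$ is a sum of independent indicators with mean at least $np^2/(1+\kappa)\ge np/g^{10}$. In both cases $N\ge c\,np$ with probability at least $1-e^{-cnp}$.

Put $\eta=1/(1+\kappa^2)\ge1/g$, so that $\sigma(\delta^\star)\in[\eta,1-\eta]$. Except with probability $2e^{-N\eta^2/8}$, the observed winning frequency is within $\eta/4$ of $\sigma(\delta^\star)$. By Hoeffding's inequality, the Clopper–Pearson interval lies within $\sqrt{\log(2/\alpha)/(2N)}$ of that frequency. This radius is at most $\eta/4$ when $C$ is large. The interval then lies in $[\eta/2,1-\eta/2]$, where $\sigma^{-1}$ is $(4/\eta)$-Lipschitz. ∎

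## B Proofs for Section 3.3

Sections B.1–B.3 prove Theorem 3, and Section B.4 proves Theorem 4. Constants may depend on the bounds for $\kappa$ and $\gamma$.

### B.1 Exactness of EIP-CI

Let $\mathcal H$ be generated by the design, the blocks, the assignment of requests, the transcript, and all $S_t$ and $T_{tj}$. The fair coins in Step 3 count as outcomes of comparisons, so they are not part of the transcript.

**Lemma 1.** *Given $\mathcal H$, the $Z_t$ are independent. For $t\in F_a$,*

$$
\mathbb P[Z_t=x\mid\mathcal H]\propto c_t(x)\,e^{x(\theta_a^\star-\theta_{o(t)}^\star)}. \tag{6}
$$

*If $J_t=\emptyset$, this is read as $Z_t=S_t$.*

*Proof.* The requests depend only on the design and external randomness, and the relay uses no response of a user in $F$. Condition first on everything in $\mathcal H$ except the $S_t$ and $T_{tj}$. By Fact 1, all $Z_t$, $X_{tj}$ and $Y_{tj}$ are independent, and $Y_{tj}\sim\mathrm{Bin}(K_{tj},\sigma(\theta_j^\star-\theta_{o(t)}^\star))$. The remaining conditioning acts separately on each $t$, so independence across $t$ is preserved.

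Fix $t$ and drop it from the notation. The probability of $Z=x$, $X_j=x_j$ and $Y_j=T_j-x_j$ is proportional to

$$
\exp\Big(x(\theta_a^\star-\zeta^\star)+\sum_jx_j(\theta_j^\star-\zeta^\star)+\sum_j(T_j-x_j)(\theta_j^\star-\theta_o^\star)\Big)\prod_j\binom{K_j}{T_j-x_j}.
$$

Since $\sum_jx_j=S-x$, the exponent is $x(\theta_a^\star-\theta_o^\star)$ plus a function of $(S,T)$. Also

$$
\binom{K}{T}=\frac{K+1-T}{K+1}\binom{K+1}{T},\qquad\binom{K}{T-1}=\frac{T}{K+1}\binom{K+1}{T}.
$$

Summing over $(x_j)$ gives (6). ∎

For a block $b$, write $M_b=\sum_{t\in b}Z_t$ and $W_b=\sum_{t\in b\cap F_1}Z_t$. Its users share one hub $o$. So the exponential factors in (6) multiply to $e^{(\theta_2^\star-\theta_o^\star)M_b}e^{\delta^\star W_b}$. Given $\mathcal H$ and all $M_b$, the $W_b$ are therefore independent and $W\sim Q_{\delta^\star}$.

Each of the two conditions defining $\mathcal C$ fails at $\delta^\star$ with probability at most $\alpha/2$. This proves (2). Both tail probabilities are monotone in $\delta$, so $\mathcal C$ is an interval.

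### B.2 The conditional variance

**Lemma 2.** *In the asymptotic setting of Theorem 3, the variance $\mathcal V$ of $Q_{\delta^\star}$ satisfies $\mathcal V\cdot\mathrm{se}^2\to1$ in probability. Moreover, $\mathrm{se}^{-2}\asymp np$ with probability tending to one.*

*Proof.* **Step 1: a typical design.** Reveal columns 1 and 2 of $A$, and then the rows of the users who answered either item. Put $d=\sqrt{np}+np\sqrt p$. With probability tending to one:

- (i) $np/2\le|F_a|\le2\gamma np$, at most $np\sqrt p$ users answered both items, and at least $n/2$ answered neither.
- (ii) At least $np/4$ users in each $F_a$ have $J_t\ne\emptyset$.
- (iii) No item lies in more than $d+1$ of the sets $J_t$.

Claims (i) and (ii) follow from the Chernoff and Markov inequalities, using $1-(1-p)^{m-2}\ge1-e^{-3/2}$. For (iii), fix $t$ and $j\in J_t$. The number of other users in $F$ who answered $j$ has mean at most $4\gamma^2np^2\le d/6$. It exceeds $d$ with probability at most $2^{-d}$, and there are only $O(npL)$ pairs $(t,j)$.

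Condition on a realization satisfying (i)–(iii). The entries used by the relays still have their original law. By (i), (ii) and Lemma 3 below, $I_a\asymp np$. Each block has $O(L)$ users.

**Step 2: enough requests are served.** There are $O(npL^4)$ requests and at least $c\,np/L^4$ batches. By (iii), an item is the hub of at most $d+1$ blocks, so it appears in $O(dL^5)$ requests. At most $O(npL^4/q)$ batches are ever full. The fraction of batches that would refuse a given request is therefore always

$$
O\Big(L^9\big((np)^{-1/2}+p^{1/2}\big)+L^{11}p^{1/3}\Big)=o(1).
$$

Eventually each request is admitted with conditional probability at least $0.9$, and Theorem 1 applies with $g=L$. Admitted requests for the same $(t,j)$ lie in different batches, which are independent. Hence $K_{tj}$ stochastically dominates $\mathrm{Bin}(L^3,2/3)$, and

$$
\mathbb P[K_{tj}<L^3/2]\le e^{-L^3/18}.
$$

**Step 3: one user.** For $t\in F_a$, define

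$$
\widehat w_t=\operatorname{Var}(Z_t\mid\mathcal H),\qquad w_t^\circ=\operatorname{Var}(Z_t\mid S_t),\qquad w_t=\mathbb E\operatorname{Var}(Z_t\mid\bar S_t).
$$

Put $\rho_j=e^{\theta_j^\star-\theta_{o(t)}^\star}$. From (1),

$$
\mathbb P[Z_t=x\mid S_t]\propto e^{x(\theta_a^\star-\theta_{o(t)}^\star)}\,[y^{S_t-x}]\prod_{j\in J_t}(1+\rho_jy).
$$

This is (6) with $\rho_j$ in place of $\widehat\rho_j=T_{tj}/(K_{tj}+1-T_{tj})$.

When $K_{tj}\ge L^3/2$, Hoeffding's inequality puts $Y_{tj}/K_{tj}$ within $L^{-5/4}$ of its mean, except with probability $2e^{-\sqrt L}$. This mean is bounded away from 0 and 1. So, except with probability $O(Le^{-\sqrt L})$, we have $|\log(\widehat\rho_j/\rho_j)|\le CL^{-5/4}$ for all $j\in J_t$.

On this event, each coefficient of the product changes by a factor within $\exp(\pm CL^{-1/4})$. The two laws of $Z_t$ are then either both degenerate or have log odds within $2CL^{-1/4}$. Consequently

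$$
\mathbb E|\widehat w_t-w_t^\circ|\le CL^{-1/4}. \tag{7}
$$

If $|J_t|<L$, then $S_t=\bar S_t$. Otherwise apply Lemma 3 with $v=\operatorname{Var}(Z_t)$ and $v'\ge L/(4\kappa)$. It places both $\mathbb Ew_t^\circ$ and $w_t$ in $[v-C/L,\,v]$. In either case

$$
|\mathbb Ew_t^\circ-w_t|\le C/L. \tag{8}
$$

**Step 4: summing over blocks.** Let $v_{ba}=\sum_{t\in b\cap F_a}\widehat w_t$. We approximate it by $I_a/G$ in four steps, bounding the mean absolute error of each.

- Replacing $\widehat w_t$ by $w_t^\circ$ costs $O(L^{3/4})$, by (7).
- Replacing $w_t^\circ$ by $w_t$ costs $O(\sqrt L)$, by independence and (8).
- The set $b\cap F_a$ is a simple random sample from $F_a$ of size within one of $|F_a|/G$. So replacing its sum by $G^{-1}\sum_{F_a}w_t$ costs $O(\sqrt L)$.
- Adding the users who answered both items costs $O(L\sqrt p)$, by (i).

Hence $\mathbb E|v_{ba}-I_a/G|=o(L)$, uniformly in $b$.

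Let $f(v,v')=vv'/(v+v')$, with $f(0,0)=0$. This function is homogeneous of degree one and 1-Lipschitz in each argument. We have $\mathcal V=\sum_b\mathcal V_b$, where $\mathcal V_b=\operatorname{Var}(W_b\mid\mathcal H,M_b)$. Given $\mathcal H$, the $\mathcal V_b$ are independent and bounded by $CL^2$. Lemmas 1 and 3 give

$$
\big|\mathbb E[\mathcal V_b\mid\mathcal H]-f(v_{b1},v_{b2})\big|\le1/4 .
$$

Therefore

$$
\mathbb E\,|\mathcal V-f(I_1,I_2)|\le C\sqrt G\,L^2+G/4+G\cdot o(L)=o(np).
$$

Finally, $f(I_1,I_2)=\mathrm{se}^{-2}\asymp np$. ∎

### B.3 The endpoints

Work on the event that the blocks have $O(L)$ users and $\mathcal V\ge c\,np$. Let $\mu(\delta)$ and $\mathcal V(\delta)$ be the mean and variance of $Q_\delta$. This is the law of a sum of independent variables in $[0,CL]$, and $\delta$ is its natural parameter. Hence $\mu'(\delta)=\mathcal V(\delta)$ and $|\mathcal V'(\delta)|\le CL\,\mathcal V(\delta)$.

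Put $\delta=\delta^\star+y/\sqrt{\mathcal V}$. Since $L/\sqrt{\mathcal V}\to0$, uniformly for bounded $y$ we have

$$
\mathcal V(\delta)=(1+o(1))\,\mathcal V,\qquad\mu(\delta)=\mu(\delta^\star)+(y+o(1))\sqrt{\mathcal V}.
$$

The Berry–Esseen theorem applies to $Q_\delta$ with error $O(L/\sqrt{\mathcal V})$. So $\xi=(W-\mu(\delta^\star))/\sqrt{\mathcal V}$ converges in law to $\mathcal N(0,1)$, and

$$
Q_\delta((-\infty,W])=\Phi(\xi-y)+o(1),\qquad Q_\delta([W,\infty))=1-\Phi(\xi-y)+o(1).
$$

By tightness of $\xi$ and monotonicity in $\delta$, the endpoints of $\mathcal C$ occur at $y=\xi\pm z+o_{\mathbb P}(1)$. Lemma 2 completes the proof of Theorem 3. ∎

### B.4 Proof of Theorem 4

Suppose the probability tends to one along a subsequence. We can then fix deterministic designs that satisfy (i) and (ii) of Section B.2 and along which the conditional probability tends to one. From now on, expectations include the abilities.

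Put $\bar I_a=\mathbb EI_a\asymp np$ and $s^2=1/\bar I_1+1/\bar I_2$. Each $I_a$ is a sum of $O(np)$ independent bounded terms, so $\mathrm{se}/s\to1$ in probability. With $\Delta=(2-\varepsilon)z$, it follows that

$$
\mathbb P[\,|\mathcal C|<\Delta s\,]\to1. \tag{9}
$$

**Step 1: local alternatives.** Let $\eta_1=1/(s\bar I_1)$ and $\eta_2=-1/(s\bar I_2)$. Then $\eta_1-\eta_2=s$, $\sum_a\eta_a^2\bar I_a=1$ and $\eta_a=O((np)^{-1/2})$.

Fix an integer $k$. For each $t\in F_a$ with at most $k$ responses, choose a function $\phi_t$ such that

$$
\mathbb E[\phi_t(\zeta_t^\star)\mid\bar S_t]=\mathbb E[X_{ta}-\sigma(\theta_a^\star-\zeta_t^\star)\mid\bar S_t]. \tag{10}
$$

Such a function exists in the span of the maps $\zeta\mapsto\mathbb P[\bar S_t=l\mid\zeta]$. Indeed, up to a common positive factor, these maps are positive multiples of $e^{-l\zeta}$. Their Gram matrix in $L^2(\pi)$ is therefore invertible. It depends continuously on at most $k$ item parameters in a compact set, so $|\phi_t|\le C_k$ uniformly. By (10), $\mathbb E\phi_t(\zeta_t^\star)=0$.

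For fixed $x\in\mathbb R$, define $\mathbb P_x$ by replacing $\theta_a^\star$ with $\theta_a^\star+x\eta_a$ and giving these users the ability density $(1-x\eta_a\phi_t)\pi$. This is a density once $np$ is large. The target becomes $\delta^\star+xs$. Since (2) holds for all abilities, $\mathcal C$ covers this target with $\mathbb P_x$-probability at least $1-\alpha$.

**Step 2: the likelihood ratio.** Only the $O(np)$ users who answered item 1 or 2 are affected. The likelihood ratio of such a user's responses is the posterior mean of the likelihood ratio of the ability and responses together. Taylor expansion shows that it equals $1+xu_t+r_t(x)$. Both $u_t$ and $r_t(x)$ have mean zero, and uniformly $u_t=O((np)^{-1/2})$ and $r_t(x)=O(1/(np))$.

The posterior of $\zeta_t^\star$ depends only on $\bar S_t$. There are three cases.

- If $t\in F_a$ has at most $k$ responses, then (10) gives $u_t=\eta_a(X_{ta}-\mathbb E[X_{ta}\mid\bar S_t])$.
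- If $t\in F_a$ has more, then $u_t$ is the posterior mean of $\eta_a(X_{ta}-\sigma(\theta_a^\star-\zeta_t^\star))$. By Jensen's inequality and Lemma 3,
$$\mathbb Eu_t^2\le\eta_a^2\,\mathbb E\sigma'(\theta_a^\star-\zeta_t^\star)\le\eta_a^2\big(\mathbb E\operatorname{Var}(X_{ta}\mid\bar S_t)+C/k\big).$$
- The users who answered both items contribute $o(1)$ in total to $\sum_t\mathbb Eu_t^2$.

Along a further subsequence, $\sum_t\mathbb Eu_t^2\to\tau^2\le1+C/k$, where $C$ does not depend on $k$.

Let $\Lambda(x)=\prod_t(1+xu_t+r_t(x))$. Expanding the logarithm and applying the central limit theorem gives

$$
\Lambda(x)\overset{\mathrm d}{\to}\exp(x\tau\xi_0-x^2\tau^2/2),\qquad\xi_0\sim\mathcal N(0,1),
$$

jointly for finitely many $x$. Also $\mathbb E\Lambda(x)^2=\prod_t(1+O(1/(np)))=O(1)$.

**Step 3: many alternatives.** Fix an integer $M$. On the event in (9), $\mathcal C$ contains at most one of the points $\delta^\star+l\Delta s$, $l=1,\dots,M$. By the second moment bound, the complementary event has probability $o(1)$ under each $\mathbb P_{l\Delta}$. Hence

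$$
M(1-\alpha)\le\sum_{l=1}^M\mathbb E\big[\Lambda(l\Delta)\,\mathbf 1\{\delta^\star+l\Delta s\in\mathcal C\}\big]\le\mathbb E\max_l\Lambda(l\Delta)+o(1).
$$

By uniform integrability, the right side tends to

$$
\int\max_l\Phi'(y-l\tau\Delta)\,dy=1+(M-1)\big(2\Phi(\tau\Delta/2)-1\big).
$$

Dividing by $M$ and letting $M\to\infty$ gives $\tau\Delta/2\ge z$, that is, $\tau\ge2/(2-\varepsilon)$. This contradicts $\tau^2\le1+C/k$ for large $k$. ∎

## C Auxiliary lemma

The following is a consequence of Theorem 1 of He and Yan (2027). We include their short argument for completeness.

**Lemma 3.** *Let $R$ and $R'$ be the sums of two disjoint families of independent Bernoulli variables, with variances $v$ and $v'$. With the convention $0/0=0$,*

$$
\frac{vv'}{v+v'+1}\le\mathbb E\operatorname{Var}(R\mid R+R')\le\frac{vv'}{v+v'}.
$$

*Proof.* We may assume $vv'>0$. The upper bound is the variance of $R-\frac{v}{v+v'}(R+R')$.

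For the lower bound, write the variables as $B_i=p_i+e_i$ with $\mathbb Ee_i=0$. Let $i$ range over the first family and $j$ over the second, and set

$$
H=\sum_{i,j}\big[B_i(1-B_j)(1-p_i)p_j-B_j(1-B_i)(1-p_j)p_i\big].
$$

Each summand has mean zero given $B_i+B_j$ and the other variables. So $\mathbb E[H\mid R+R']=0$. Expanding gives

$$
H=v'\sum_ie_i-v\sum_je_j+\sum_{i,j}(p_i-p_j)e_ie_j ,
$$

whose terms are orthogonal. Thus $\mathbb E[HR]=vv'$ and $\mathbb EH^2\le vv'(v+v'+1)$. The Cauchy–Schwarz inequality, applied to $H$ and $R-\mathbb E[R\mid R+R']$, gives the lower bound. ∎
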